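# Global stabilization of generic rigid formations with prescribed orientation using few orientation agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of single-integrator agents must reach a formation with prescribed shape and orientation. Each agent measures the relative positions of its neighbors in an undirected graph, in its own right-handed frame. Only $k$ *orientation agents* know the global frame. Sun, Park, Anderson and Ahn obtained local exponential convergence to an infinitesimally rigid target in $\mathbb R^d$, $d=2,3$, with $k=d$. Like theirs, the controllers studied here are time-invariant and use neither memory nor communication. For a generic infinitesimally rigid target in $\mathbb R^d$, $d\ge2$, we prove that any $d-1$ orientation agents suffice for *global* exponential stability. Any $\lfloor d/2\rfloor$ suffice for local exponential stability with almost global convergence. For locally Lipschitz controllers of this kind, local asymptotic stability requires $k\ge\lfloor d/2\rfloor$ and global asymptotic stability requires $k\ge d/2$. For such targets in 3-D, the exact numbers are therefore one for almost global and two for global stabilization. For $d=2,3$, one orientation agent gives local exponential stability without genericity.

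**Keywords:** formation control; formation orientation; rigidity theory; global stabilization; topological degree.

## 1 Introduction

### 1.1 Background and motivation

Displacement-based formation controllers converge globally, but every agent needs a compass. Distance-based controllers need no compass, but they leave the orientation free and in general converge only locally (Krick et al., 2009).

Sun et al. (2017) combined the two approaches by adding a displacement term on $d-1$ adjacent edges to the distance-based gradient law. Their main result (Theorem 3 of arXiv:1606.03199) is local exponential convergence to the prescribed shape and orientation. It uses two orientation agents in 2-D and three in 3-D, which are minimal for that design. The initial formation must be close to the target, since reflected formations and other undesired equilibria may attract solutions.

This paper asks what the same measurements allow under an arbitrary time-invariant, memoryless controller. For generic infinitesimally rigid targets we obtain the following bounds on the number of orientation agents.

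| Objective | Necessary | Sufficient | $d=2$ | $d=3$ |
|---|---|---|---|---|
| Local exponential stability and almost global convergence | $\lfloor d/2\rfloor$ | $\lfloor d/2\rfloor$ | 1 | 1 |
| Global exponential stability | $\lceil d/2\rceil$ | $d-1$ | 1 | 2 |

The orientation agents may be anywhere in the graph and need not be adjacent.

### 1.2 Related work

The global results known to us use extra resources or restrict the graph or the dimension.

Lee and Ahn (2017) estimate the frame orientations using internal states and communication. Zhao et al. (2026) obtain almost global convergence to a planar shape on any connected graph, using internal phases and exchanged scalars. Without communication, almost global convergence to a 3-D shape is known for directed graphs built by adding one vertex at a time (Liu and de Queiroz, 2021; Mirzaeedodangeh et al., 2024). For general rigid graphs, the recent stability theory of Theran et al. (2026) is local.

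Linear designs are the closest to ours. In the plane, complex Laplacians give global convergence to a similar formation (Lin et al., 2014), so the planar case of Theorem 1 is essentially known. The contribution of that theorem lies in $d\ge3$. There, affine formation control (Lin et al., 2016; Zhao, 2018) converges globally, but it needs a $(d+1)$-rooted graph and $d+1$ leaders. Rigid graphs need not be $(d+1)$-rooted.

Our main new tool is an elimination lemma, which removes groups of agents from any generic rigid formation while preserving a generalized form of rigidity. It uses the affine dependencies of neighborhoods studied by Gortler et al. (2013), coning (Whiteley, 1983), and differentiation at a generic configuration in the spirit of Connelly (2005). The diagonal scaling of linear weights is used as in Lin et al. (2014, 2016). Our lower bounds are degree arguments, related to the obstructions of Brockett (1983) and Bhat and Bernstein (2000).

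### 1.3 Paper structure and notations

Section 2 states the problem and prepares the tools. Section 3 contains the theorems and their proofs, Section 4 an example, and Section 5 the conclusion. The lemmas are proved in the Appendix.

*Notations.* Norms are Euclidean or Frobenius. The $e_i$ are standard basis vectors, and $\mathfrak{so}(d)$ is the space of skew-symmetric $d\times d$ matrices. The cross product $b_1\wedge\dots\wedge b_{d-1}$ in $\mathbb R^d$ is the vector whose inner product with $y$ is $\det[b_1,\dots,b_{d-1},y]$. It commutes with rotations. Bounds written $O(\cdot)$ hold on the whole state space, with constants independent of the gain $\kappa$.

## 2 Preliminaries and problem setup

### 2.1 Rigidity theory

Let $\mathcal G$ be an undirected graph on $\{1,\dots,n\}$ with neighbor sets $\mathcal N_i$. Throughout, $d\ge2$ and $n\ge d+1$. Let $p^*=(p_1^*,\dots,p_n^*)$, $p_i^*\in\mathbb R^d$, be the target.

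An *infinitesimal motion* is a family $(y_i)$ with $(y_i-y_j)^T(p_i^*-p_j^*)=0$ on every edge. It is *trivial* if $y_i=Sp_i^*+t$ for some $S\in\mathfrak{so}(d)$ and $t\in\mathbb R^d$. The framework $(\mathcal G,p^*)$ is *infinitesimally rigid* if $p^*$ affinely spans $\mathbb R^d$ and all infinitesimal motions are trivial. This is equivalent to the usual rank condition on the rigidity matrix $R$.

The target is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every target is generic.

### 2.2 Problem formulation

The agents obey $\dot p_i=u_i$, and a given set of $k$ of them are orientation agents.

**Definition 1.** A controller is *admissible* if $u_i=f_i\big((p_j-p_i)_{j\in\mathcal N_i}\big)$ with $f_i$ locally Lipschitz, and every non-orientation agent satisfies
$$f_i\big((Qz_j)_j\big)=Qf_i\big((z_j)_j\big)\qquad\text{for all }Q\in SO(d).\tag{1}$$

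Condition (1), called *equivariance*, says that the agent can use any right-handed frame. The controller of Sun et al. (2017) is admissible with $k=d$.

The positions relative to any one agent obey an autonomous system. Stability of the target always refers to this system. Thus shape, handedness and orientation are prescribed, and translation is free.

### 2.3 Sensing structures

Fix a set $\mathcal C$ of $d$ *seed agents*. We shall remove the other agents in groups. After a removal, an agent may have access to certain linear combinations of positions instead of individual neighbors. The next definition describes this situation in homogeneous coordinates.

**Definition 2.** A *sensing structure* on a set $\mathcal V\supseteq\mathcal C$ consists of a field $\mathbb F\subset\mathbb R$, a matrix $q\in\mathbb R^{\mathcal V\times(d+1)}$, and spaces of row vectors $O_i\subset\mathbb R^{1\times\mathcal V}$, $i\in\mathcal V$, such that:

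- (S1) the entries of $q$ are algebraically independent over $\mathbb F$;
- (S2) $O_i$ contains $e_i^T$ and has a basis with entries in $\mathbb F$;
- (S3) every $f\in\mathbb R^{\mathcal V\times(d+1)}$ with $q^Tf$ symmetric equals $\Omega q$ for some symmetric matrix $\Omega$ whose $i$-th row lies in $O_i$ for all $i$.

We write $q=[\,r^*\ \ \lambda\,]$, where $\lambda$ is the last column. Condition (S3) generalizes static rigidity, which says that every equilibrium load can be resolved.

**Lemma 1.** (a) Let $(\mathcal G,p^*)$ be generic and infinitesimally rigid, and choose $\lambda_1,\dots,\lambda_n$ algebraically independent over $\mathbb Q(p^*)$. Then
$$\mathbb F=\mathbb Q,\qquad q_i=\lambda_i\,(p_i^{*T},1),\qquad O_i=\operatorname{span}\{e_j^T:j\in\mathcal N_i\cup\{i\}\}$$
is a sensing structure.

(b) In every sensing structure, $\{wq:w\in O_i\}$ is the whole row space of $q$.

### 2.4 A stability certificate

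**Definition 3.** A smooth system $\dot x=f(x)$ on a Euclidean space is *certified at $x^*$*, with compact equilibrium set $\mathcal Z\ni x^*$, if there are a smooth function $U$ and constants $c_1,c_2>0$ with the following properties, where $\rho=\operatorname{dist}(x,\mathcal Z)$:

- (C1) $\|f\|+\|\nabla U\|\le c_1\rho$, $\ \nabla U^Tf\le-c_2\rho^2$, and $U\to\infty$ as $\|x\|\to\infty$;
- (C2) $U$ takes finitely many values on $\mathcal Z$, and its Hessian is positive definite at $x^*$ and has a negative eigenvalue at every other point of $\mathcal Z$.

This property is invariant under bi-Lipschitz diffeomorphisms.

**Lemma 2.** In a certified system, every solution converges to a point of $\mathcal Z$. The point $x^*$ is locally exponentially stable and attracts almost every initial state. If $\mathcal Z=\{x^*\}$, it is globally exponentially stable.

**Lemma 3.** Let $\dot x=f(x)$ be certified at $x^*$. The following systems, assumed smooth, are certified at $(x^*,0)$ with equilibrium set $\mathcal Z\times\{0\}$.

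(a) The system $\dot x=f(x)+O(\|\eta\|)$, $\ \dot\eta=-\eta$.

(b) For $-A$ Hurwitz and all large $\kappa$, the system
$$\dot x=f(x)+O(\|\eta\|),\qquad \dot\zeta=-\zeta+O(\rho+\|\eta\|),\qquad \dot\eta=-\kappa A\eta+O(\rho+\|\zeta\|+\|\eta\|).$$
Either $\zeta$ or $\eta$ may be absent.

## 3 Main result

### 3.1 The number of orientation agents

**Theorem 1.** Let $(\mathcal G,p^*)$ be generic and infinitesimally rigid in $\mathbb R^d$, and let any $k$ agents be the orientation agents.

(a) If $k\ge d-1$, some smooth, globally Lipschitz, admissible controller makes the target globally exponentially stable.

(b) If $k\ge\lfloor d/2\rfloor$, some smooth, globally Lipschitz, admissible controller makes the target locally exponentially stable and attractive from almost every initial state. All other solutions converge to equilibria.

In both cases one agent remains at rest, so the positions themselves converge.

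**Theorem 2.** Let $\mathcal G$ be any graph, and let $p^*$ affinely span $\mathbb R^d$.

(a) If $k<\lfloor d/2\rfloor$, no admissible controller makes the target locally asymptotically stable.

(b) If $k<d/2$, no admissible controller makes the target globally asymptotically stable.

**Theorem 3.** Let $d\in\{2,3\}$, and let $(\mathcal G,p^*)$ be infinitesimally rigid, but not necessarily generic. With any one agent as the only orientation agent, some smooth admissible controller makes the target locally exponentially stable.

For the design behind Theorem 1, select $l=\min(k,d-1)$ orientation agents and treat all other agents as non-orientation agents. Let $\mathcal C$ consist of the selected agents, one *anchor* that stays at rest, and $m=d-1-l$ further agents. In case (a) we have $m=0$. In case (b) we have $m\le l$.

### 3.2 Controller design for the seed agents

Suppose for now that the seed agents all see one another. Collect their positions relative to the anchor as the columns of $Y\in\mathbb R^{d\times l}$ (orientation agents) and $Z\in\mathbb R^{d\times m}$ (the others).

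We first normalize the target. Gram–Schmidt orthogonalization, starting with the columns of $Z^*$, gives a constant invertible substitution $(Y,Z)\mapsto(YA_1+ZA_2,\,ZA_3)$ that makes the target columns orthonormal. A law in the new variables is admissible whenever $\dot Z$ is equivariant. Indeed, the old $\dot Z$ is then equivariant, and the old $\dot Y$ is unrestricted. After a rotation of the global frame, we may therefore assume that $[Y^*\ Z^*]$ consists of the first $d-1$ columns of the identity.

If $m=0$, we take $\dot Y=Y^*-Y$.

Now let $1\le m\le l$. The idea is that the orientation agents display the required angular velocity in their Gram matrix $Y^TY$, which can be read in any frame.

Split $Z$ into its top $l$ rows $Z_0$ and the remaining block $X\in\mathbb R^{(m+1)\times m}$, whose target is $X^*=[I_m\ 0]^T$. If $X$ has full rank, there is a unique $\Theta\in SO(m+1)$, smooth in $X$, with $X=\Theta X^*(X^TX)^{1/2}$. Let $\chi\in[0,1]$ be a smooth function of $X^TX$, equal to $1$ for $\|X^TX-I\|\le\frac14$ and to $0$ for $\|X^TX-I\|\ge\frac12$. The required angular velocity is
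$$\Xi(X)=\varepsilon\chi(X)(\Theta^T-\Theta).$$

Since $m\le l$, there is an injective linear map $\iota$ from $\mathfrak{so}(m+1)$ into the symmetric $l\times l$ matrices. Let $\pi$ be a linear left inverse. Fix $\varepsilon>0$ so small that $\Sigma(X)=\iota\,\Xi(X)$ always has norm at most $\frac12$. The orientation agents use
$$\dot Y=-\kappa\big(Y-Y^*(I+\Sigma(X))\big).\tag{2}$$

For $Y$ of full rank, let $Y=\hat Y(I+\hat\Sigma)$ be its polar decomposition. For $[Y\ Z]$ of full rank, define $B\in\mathbb R^{d\times(m+1)}$ by two conditions: its first $m$ columns are the orthonormal polar factor of $(I-\hat Y\hat Y^T)Z$, and $[\hat Y\ B]\in SO(d)$. The remaining seed agents use
$$\dot Z=-Z+\beta_1\,(I-\hat Y\hat Y^T)\,\Psi(Z)+\beta_2\,B\,\pi(\hat\Sigma)\,B^TZ,\qquad \Psi(Z)=2Z(I+Z^TZ)^{-1}.\tag{3}$$
Here $\beta_1$ and $\beta_2$ are smooth functions of the Gram matrices of $Y$ and $[Y\ Z]$, respectively, compactly supported where these matrices are nonsingular. We take $\beta_1=1$ when $\|\hat\Sigma\|\le\frac12$. We take $\beta_2=1$ on the compact set where $Y=Y^*(I+\Sigma(X))$, $Z_0=0$ and $X\in\operatorname{supp}\chi$.

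**Lemma 4.** These laws are smooth and globally Lipschitz, and (3) is equivariant. For large $\kappa$, the seed system is certified at the target. If $m=0$, the target is its only equilibrium.

### 3.3 Controller design for the remaining agents

In a sensing structure, let $D_i=\{w\in O_i:wq=0\}$. These are the dependencies of the target that agent $i$ can evaluate.

**Lemma 5 (Elimination).** Consider a sensing structure with $\mathcal V\ne\mathcal C$. There are a set $\mathcal B\subset\mathcal V\setminus\mathcal C$ and an agent $v\in\mathcal B$ for which the following hold, with $\mathcal F=\mathcal B\setminus\{v\}$ and $\mathcal V'=\mathcal V\setminus\mathcal B$.

(i) There is a matrix $W\in\mathbb R^{\mathcal F\times\mathcal V}$ with rows $W_i\in D_i$ such that $-W_{\mathcal F}$ is Hurwitz. Here $W_{\mathcal F}$ is the square block of columns indexed by $\mathcal F$.

(ii) The kernel of $W$ has a basis formed by a vector $\varphi$ and the columns of a matrix $E\in\mathbb R^{\mathcal V\times\mathcal V'}$. The support of $\varphi$ is $\mathcal B$, and $\varphi_v=1$. The rows of $E$ indexed by $\mathcal V'$ form the identity, and row $v$ of $E$ is zero.

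(iii) The rows $q'$ of $q$ indexed by $\mathcal V'$, together with
$$O_a'=\{wE:w\in O_a,\ w\varphi=0\},\qquad a\in\mathcal V',$$
form a sensing structure on $\mathcal V'$ over a suitable field.

(iv) There are $w^0,\dots,w^{d-1}\in O_v$, all annihilating $\lambda$, with $w^0\varphi=1$ and $w^\alpha\varphi=0$ for $\alpha\ge1$. The vectors $b_\alpha=w^\alpha r^*$, $\alpha\ge1$, are orthonormal, and $w^0r^*=\gamma\,b_1\wedge\dots\wedge b_{d-1}$ for some $\gamma\in\mathbb R$.

Let $r\in\mathbb R^{\mathcal V\times d}$ have the scaled positions $r_i=\lambda_ip_i^T$ as its rows, and put $s(z)=2z/(1+\|z\|^2)$. The agents of $\mathcal B$ use
$$\dot r_i=-\kappa\,W_ir\quad(i\in\mathcal F),\qquad\quad \dot r_v=-w^0r+\gamma\,s(w^1r)\wedge\dots\wedge s(w^{d-1}r).\tag{4}$$

The fast linear agents act as relays between the others. They leave one vector degree of freedom, along $\varphi$, which agent $v$ controls. The agents of $\mathcal V'$ use only measurements that are insensitive to this degree of freedom.

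### 3.4 Convergence analysis

**Proof of Theorem 1.** Call a law on a sensing structure *implementable* if it meets three conditions:

- each $\dot r_i$ is a smooth, globally Lipschitz function of finitely many vectors $wr$ with $w\in O_i$ and $w\lambda=0$;
- this function is equivariant unless $i$ is one of the $l$ selected agents;
- the anchor is at rest.

We regard such a law as a system on the affine space where the anchor is at its target position.

Start with the structure of Lemma 1(a), and apply Lemma 5 repeatedly until $\mathcal V=\mathcal C$. We show by induction on $|\mathcal V|$ that each structure in this sequence has an implementable law certified at $r^*$, with $\mathcal Z=\{r^*\}$ if $m=0$.

If $\mathcal V=\mathcal C$, the $d$ rows of $q$ are linearly independent, so Lemma 1(b) gives $O_a=\mathbb R^{1\times\mathcal C}$. Every seed agent therefore has access to all differences $r_b/\lambda_b-r_a/\lambda_a$, and Lemma 4 applies.

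Now let $\mathcal V\neq\mathcal C$, and let $\dot r'=f(r')$ be the law for the reduced structure on $\mathcal V'$. Put $\eta=Wr$. The matrix $r-Er'-\varphi r_v$ has nonzero rows only in $\mathcal F$, and $W$ maps it to $\eta$. Hence
$$r=Er'+\varphi\,r_v+N\eta,\tag{5}$$
where $N$ equals $W_{\mathcal F}^{-1}$ in the rows $\mathcal F$ and is zero elsewhere. Since $Wq=0$, the same argument gives $q=Eq'+\varphi q_v$.

Each measurement $w'r'$ used by an agent $a\in\mathcal V'$ has $w'=wE$ for some $w\in O_a$ with $w\varphi=0$. Moreover $w\lambda=w'\lambda'=0$. Let agent $a$ use $wr$ in its place, and let the agents of $\mathcal B$ use (4). This law is implementable. By (5), $wr=w'r'+O(\|\eta\|)$, so
$$\dot r'=f(r')+O(\|\eta\|).$$

Define
$$h(r')=-w^0Er'+\gamma\,s(w^1Er')\wedge\dots\wedge s(w^{d-1}Er'),\qquad \zeta=r_v-h(r').$$
The function $h$ has bounded derivative, so $r\mapsto(r',\zeta,\eta)$ is a bi-Lipschitz diffeomorphism. It sends $r^*$ to $(r'^*,0,0)$, by Lemma 5(iv) and the fact that $s$ fixes unit vectors.

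Substituting (5) into (4) gives $\dot r_v=-\zeta+O(\|\eta\|)$. Since $\|f(r')\|\le c_1\rho$, we obtain
$$\dot\zeta=-\zeta+O(\rho+\|\eta\|),\qquad \dot\eta=W\dot r=-\kappa W_{\mathcal F}\,\eta+O(\rho+\|\zeta\|+\|\eta\|).$$
Lemma 3(b) completes the induction, with a gain $\kappa$ chosen anew at each step.

Finally, in the structure of Lemma 1(a), every $w\in O_i$ with $w\lambda=0$ satisfies
$$wr=\sum_{j\in\mathcal N_i}w_j\lambda_j\,(p_j-p_i)^T.$$
Thus $u_i=\dot r_i^T/\lambda_i$ is admissible, and Lemma 2 gives both assertions. ∎

**Remark 1.** The weights are computed offline from the graph and the target. Collisions are not excluded. Unlike the controller of Sun et al. (2017), ours does not preserve the centroid, and for $k=1$ no stabilizing admissible controller can. If $\sum_iu_i\equiv0$, all velocities vanish at the target. By (1), the non-orientation agents are then at rest at every rotated target, and hence so is the remaining agent.

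### 3.5 Lower bounds

**Proof of Theorem 2.** In both parts $2k\le d-1$. Take positions $x$ relative to a non-orientation agent, and write the closed loop as $\dot x=F(x)$. If $k=0$, every rotation of $x^*$ is an equilibrium whenever $x^*$ is, so asymptotic stability fails.

Let $k\ge1$. Split $F=(F_o,F_r)$ into the components of the orientation agents and the rest. Then $F_r$ takes values in $\mathbb R^\nu$, where $\nu=d(n-1-k)$, and $F_r(Qx)=QF_r(x)$.

The group $SO(d)$ acts freely on the orbit of $x^*$. A tubular neighborhood of this orbit is parametrized by $(Q,y)\mapsto Q(x^*+y)$, where $y$ lies in a small closed ball $\mathbb B$ normal to the orbit. Its dimension $b=d(n-1)-d(d-1)/2$ satisfies
$$b-\nu=\tfrac d2\,(2k-d+1).$$
So $b<\nu$ in case (a), and $b\le\nu$ in case (b). On $SO(d)\times\mathbb B$ define
$$\Phi(Q,y)=\big(F_o(Q(x^*+y)),\ F_r(x^*+y)\big).$$
This is $F$ with its second component multiplied by $Q^{-1}$.

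An asymptotically stable equilibrium is an isolated zero of index $\pm1$ (Krasnosel'skii and Zabreiko, 1984, Theorem 52.1). Near $Q=I$, the factor $Q^{-1}$ can be deformed to the identity. Hence, if $x^*$ is asymptotically stable, $(I,0)$ is an isolated zero of $\Phi$ of index $\pm1$.

(a) Since $F_r$ is locally Lipschitz and $b<\nu$, the set $F_r(x^*+\mathbb B)$ has measure zero. So $\Phi$ omits values arbitrarily close to zero. This contradicts the nonzero index.

(b) Under global asymptotic stability, $(I,0)$ is the only zero of $\Phi$. So $\Phi$ has degree $\pm1$ on the compact oriented manifold with boundary $SO(d)\times\mathbb B$.

The set $F_r(x^*+\partial\mathbb B)$ has measure zero because $b-1<\nu$. Choose $c$ outside this set, so small that $\Phi-(0,c)$ has the same degree as $\Phi$. Fix a nonzero $e\in\mathbb R^{kd}$. The maps $\Phi-(te,c)$, $t\ge0$, have no zero on the boundary, since their second component does not vanish there. For large $t$ they have no zero at all, since $F_o$ is bounded on the tube. The degree is therefore zero, a contradiction. ∎

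### 3.6 Targets that are not generic

**Proof of Theorem 3.** Let agent $1$ be the orientation agent, and translate the target so that $p_1^*=0$. Write $z_{ij}=p_j-p_i$. For each $i$, the vectors $z_{ij}^*$, $j\in\mathcal N_i$, span $\mathbb R^d$ (Sun et al., 2017, Lemma 2 of the arXiv version). So we may define
$$\Lambda_i(p)=\Big(\sum_{j\in\mathcal N_i}z_{ij}z_{ij}^{*T}\Big)\Big(\sum_{j\in\mathcal N_i}z^*_{ij}z_{ij}^{*T}\Big)^{-1}.$$
This satisfies $\Lambda_i(p^*)=I$ and $\Lambda_i(Qp)=Q\Lambda_i(p)$.

Let $V=\frac14\sum(\|z_{ij}\|^2-\|z_{ij}^*\|^2)^2$, summed over the edges. Its Hessian at $p^*$ is $A=2R^TR$, whose kernel is the space $\mathcal T$ of trivial motions. Consider the admissible controller
$$u_i=-\Lambda_iK_i^{-1}\Lambda_i^T\nabla_iV\quad(i\ne1),\qquad u_1=-\Lambda_1K_1^{-1}\Lambda_1^T\nabla_1V+\varepsilon L\Big(\frac{\Lambda_1-\Lambda_1^T}{2}\Big).$$
The matrices $K_i$ and the linear map $L:\mathfrak{so}(d)\to\mathbb R^d$ are chosen as follows.

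Consider the linear map $\tau:\mathbb R^d\to\mathfrak{so}(d)$ given by
$$\tau(t)=\sum_i\big(p_i^*(K_it)^T-(K_it)p_i^{*T}\big).$$
Since the $p_i^*$ span $\mathbb R^d$, every linear map $\mathbb R^d\to\mathfrak{so}(d)$ arises from some choice of the $K_i$. Since $\dim\mathfrak{so}(d)\le d$, some choice makes $\tau$ surjective. Surjectivity is the nonvanishing of a polynomial, so such choices are dense.

Take one with $K=\operatorname{diag}(K_i)$ close to the identity. By continuity of eigenvalues, the zero eigenvalue of $-K^{-1}A$ is semisimple, and the other eigenvalues have negative real part. Let $\Pi$ be the projection onto $\mathcal T$ along $\operatorname{im}(K^{-1}A)=K^{-1}\mathcal T^\perp$.

For $a\in\mathbb R^d$, write $\Pi(e_1\otimes a)=(S(a)p_i^*+t)_i$. If $S(a)=0$, then $K(e_1\otimes a-\mathbf 1\otimes t)$ is orthogonal to $\mathcal T$. This means
$$K_1a=\sum_iK_it,\qquad \tau(t)=0.$$
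Hence $\dim\ker S\le\dim\ker\tau$, and $S$ maps onto $\mathfrak{so}(d)$. Choose $L$ with $S\circ L=-\mathrm{id}$.

Along a trivial motion with skew part $S_0$, the derivative of $\Lambda_1$ is $S_0$. Modulo translations, the $\varepsilon$-term therefore induces $-\varepsilon I$ on the zero eigenspace of $-K^{-1}A$. By first-order perturbation of a semisimple eigenvalue, the zero eigenvalues move to $-\varepsilon+o(\varepsilon)$. The linearization in relative positions is thus Hurwitz for small $\varepsilon>0$. ∎

## 4 Illustrative example

Take the octahedral graph in $\mathbb R^3$, whose only non-adjacent pairs are $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$. It has $3n-6$ edges and no vertex of degree three, so it cannot be built by adding one vertex at a time. Let
$$p_1^*=0,\quad p_2^*=e_1,\quad p_3^*=e_2,\quad p_4^*=e_3,\quad p_5^*=\tfrac1{15}(1,4,5)^T,\quad p_6^*=\tfrac1{15}(4,1,5)^T.$$
These coordinates are not generic, but the construction can be checked directly.

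Let agent $1$ be the anchor, and let agents $2$ and $3$ be the orientation agents. Take $\mathcal F=\{5,6\}$, $v=4$, and
$$u_1=0,\qquad u_2=e_1-(p_2-p_1),\qquad u_3=e_2-(p_3-p_1),$$
$$u_5=-\kappa\eta_5,\quad \eta_5=4p_5-p_1-p_3-p_4-p_6,\qquad u_6=-\kappa\eta_6,\quad \eta_6=4p_6-p_1-p_2-p_4-p_5.$$
Agent $4$ does not see agent $1$, but it can locate the point
$$\hat p_1=\tfrac32(p_5+p_6)-\tfrac12(p_2+p_3)-p_4=p_1+\tfrac12(\eta_5+\eta_6).$$
It uses
$$u_4=\hat p_1-p_4+s(p_2-\hat p_1)\wedge s(p_3-\hat p_1).$$

Here $W_{\mathcal F}=\begin{bmatrix}4&-1\\-1&4\end{bmatrix}$, and the closed loop has the form of Lemma 3(b). The target is therefore globally exponentially stable for large $\kappa$.

If agents $2$ and $3$ use (2) and (3) instead, with $l=m=1$, only agent $2$ needs the global frame, and convergence is almost global for suitably large gains. By Theorem 2(b), no admissible controller with that single orientation agent is globally stabilizing.

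## 5 Conclusion

For generic infinitesimally rigid targets, local convergence with $d$ orientation agents has been strengthened to global exponential convergence with $d-1$, using no memory, clock or communication. The number needed for almost global stabilization is exactly $\lfloor d/2\rfloor$. The number needed for global stabilization is exactly one in 2-D and two in 3-D.

Two questions remain open here. For $d\ge4$, the global number is only shown to lie between $\lceil d/2\rceil$ and $d-1$. For non-generic targets, the only general sufficient result proved is the local Theorem 3.

## Appendix: proofs of the lemmas

**Proof of Lemma 1.** In the Frobenius inner product, the matrices $f$ with $q^Tf$ symmetric form the orthogonal complement of $\{qS:S\in\mathfrak{so}(d+1)\}$. They include every $\Omega q$ with $\Omega$ symmetric. So (S3) is equivalent to the following statement:

(S3′) Every $x$ orthogonal to all $\Omega q$, with $\Omega$ as in (S3), equals $qS$ for some skew-symmetric $S$.

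(a) The $(d+1)n$ entries of $q$ generate the field $\mathbb Q(p^*,\lambda)$, which has transcendence degree $(d+1)n$. This gives (S1), and (S2) is clear.

Orthogonality in (S3′) means that $x_iq_i^T=0$ for all $i$ and $x_iq_j^T+x_jq_i^T=0$ on all edges. Write $x_i=\lambda_i(y_i^T,\sigma_i)$. The first condition gives $\sigma_i=-y_i^Tp_i^*$. The second then says that $y$ is an infinitesimal motion, so $y_i=S_0p_i^*+t$ with $S_0$ skew-symmetric. Hence
$$x_i^T=\begin{bmatrix}S_0&t\\-t^T&0\end{bmatrix}q_i^T,$$
which proves (S3′).

(b) Suppose that $wqc=0$ for all $w\in O_i$. Then $x=e_ic^T$ is orthogonal to all $\Omega q$, so $x=qS$. The matrix $e_i(qc)^T=qSq^T$ is skew-symmetric and has rank at most one, so it vanishes. Thus $qc=0$. ∎

**Proof of Lemma 2.** By (C1), solutions are bounded in forward time, $\rho\to0$, and $U$ decreases to a limit $U_\infty$. If $z\in\mathcal Z$ is nearest to $x$, then $|U(x)-U(z)|\le c_1\rho^2/2$. Since $U(\mathcal Z)$ is finite, $U(z)=U_\infty$ for all large times. Hence $\dot U\le-(2c_2/c_1)(U-U_\infty)$ eventually, and $U-U_\infty$ decays exponentially. Moreover,
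$$\int_t^{t+1}\|f\|\le c_1\Big(\int_t^{t+1}\rho^2\Big)^{1/2}\le c_1\Big(\frac{U(x(t))-U_\infty}{c_2}\Big)^{1/2}.$$
So the solution has finite length and converges to a point of $\mathcal Z$.

At $z\in\mathcal Z$, let $H$ be the Hessian of $U$ and $J$ the Jacobian of $f$. Expanding $\nabla U^Tf\le-(c_2/c_1^2)\|\nabla U\|^2$ at $z$ gives
$$\xi^THJ\xi\le-(c_2/c_1^2)\|H\xi\|^2\le-c\,|\xi^TH\xi|$$
for some $c>0$. At $x^*$, this shows that $J$ is Hurwitz. At any other $z$, the form $\xi^TH\xi$ tends exponentially to $-\infty$ along some solution of $\dot\xi=J\xi$. So $J$ has an eigenvalue with positive real part.

The time-one map is a diffeomorphism, since $f$ grows at most linearly. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), each such $z$ has an open neighborhood in which the points whose forward orbits never leave lie on a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover $\mathcal Z\setminus\{x^*\}$. Every state not attracted to $x^*$ lies in a preimage of one of the discs under an iterate of the time-one map. These states form a null set.

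If $\mathcal Z=\{x^*\}$, then $\rho(t)\ge\rho(0)e^{-c_1t}$. Therefore
$$U(x(0))-U(x^*)\ge c_2\int_0^\infty\rho^2\ge\frac{c_2}{2c_1}\rho(0)^2.$$
So $U-U(x^*)$ is globally comparable to $\rho^2$, and (C1) gives global exponential stability. ∎

**Proof of Lemma 3.** (a) The derivative of $U+\mu\|\eta\|^2$ is at most $-c_2\rho^2+C\rho\|\eta\|-2\mu\|\eta\|^2$. This form is negative definite for large $\mu$.

(b) Let $P>0$ solve $A^TP+PA=I$. For $\mu\le1$, the derivative of $U+\mu\|\zeta\|^2+\eta^TP\eta$ is at most
$$-c_2\rho^2-2\mu\|\zeta\|^2-\kappa\|\eta\|^2+C\mu\rho\|\zeta\|+C\|\eta\|(\rho+\|\zeta\|+\|\eta\|),$$
with $C$ independent of $\mu$ and $\kappa$. This is negative definite if we first take $\mu$ small and then $\kappa$ large.

In both cases the remaining parts of (C1) and (C2) are inherited directly from $U$ and $f$. ∎

**Proof of Lemma 4.** The case $m=0$ is immediate, so let $m\ge1$. A rotation $Q$ sends $\hat Y$, $B$ and $\Psi(Z)$ to $Q\hat Y$, $QB$ and $Q\Psi(Z)$, and it fixes $\hat\Sigma$, $\beta_1$ and $\beta_2$. This proves equivariance. The maps $\Psi$, $\Sigma$ and $\beta_1(I-\hat Y\hat Y^T)$ are bounded with bounded derivatives, and the last term of (3) is smooth with compact support. So the laws are globally Lipschitz.

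*Step 1: the reduced system.* Put $\eta=Y-Y^*(I+\Sigma(X))$. When $\eta=0$, we have $\hat Y=Y^*$ and $\pi(\hat\Sigma)=\Xi(X)$, and the top $l$ rows of $B$ vanish wherever $B$ is defined. Hence $\dot Z_0=-Z_0$.

If also $Z_0=0$ and $X\in\operatorname{supp}\chi$, the lower block of $B$ is $\Theta$, which commutes with $\Xi$. Outside $\operatorname{supp}\chi$ we have $\Xi=0$. So whenever $\eta=0$ and $Z_0=0$,
$$\dot X=-\nabla U_0(X)+\Xi(X)X,\qquad U_0(X)=\tfrac12\|X\|^2-\log\det(I+X^TX).\tag{6}$$

Suppose that (6) is certified at $X^*$. By Lemma 3(a), so is the system for $Z$ with $\eta=0$. By (2), $\dot\eta=-\kappa\eta+O(\|\dot Z\|)$. Lemma 3(b) then proves the lemma. It remains to certify (6).

*Step 2: the function $U$.* We use the trace potential familiar from attitude control, and set
$$U=U_0-\mu\chi\operatorname{tr}\Theta.$$
The term $-\nabla U_0=X\big(2(I+X^TX)^{-1}-I\big)$ does not change $\Theta$. The term $\Xi X$ does not change $X^TX$, and it gives $\dot\Theta=\Xi\Theta$. Therefore
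$$\dot U=-\|\nabla U_0\|^2+\mu\operatorname{tr}\Theta\,\langle\nabla\chi,\nabla U_0\rangle-\tfrac12\mu\varepsilon\chi^2\|\Theta-\Theta^T\|^2.$$

If $X$ has singular values $\sigma_j$, then $\nabla U_0$ has singular values $\sigma_j|\sigma_j^2-1|/(1+\sigma_j^2)$. In particular, $\|\nabla U_0\|$ is bounded below on the compact support of $\nabla\chi$. So for small $\mu>0$,
$$\dot U\le-\tfrac12\|\nabla U_0\|^2-\tfrac12\mu\varepsilon\chi^2\|\Theta-\Theta^T\|^2.\tag{7}$$

*Step 3: condition (C1).* The right side of (7) vanishes exactly on a compact set $\mathcal Z$ with two parts. The first consists of the rank-deficient matrices whose singular values all lie in $\{0,1\}$. The second consists of the matrices $\Theta X^*$ with $\Theta=\Theta^T\in SO(m+1)$. The vector field (6) and $\nabla U$ are globally Lipschitz and vanish on $\mathcal Z$, so both are $O(\rho)$.

We also claim that $\|\nabla U_0\|+\chi\|\Theta-\Theta^T\|\ge c\rho$ for some $c>0$. For large $X$, this follows from the singular values of $\nabla U_0$. Near $\mathcal Z$, round each singular value of $X$ to $0$ or $1$. In the full-rank case, also round each rotation angle $\theta$ of $\Theta$ to the nearest multiple of $\pi$, which changes it by at most $\frac\pi2|\sin\theta|$. This produces a point of $\mathcal Z$ within the required distance. On the remaining compact set, the claim follows by continuity. Since $U\to\infty$ at infinity, (C1) holds.

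*Step 4: condition (C2).* On $\mathcal Z$, the value of $U$ depends only on the rank of $X$ and on the integer $\operatorname{tr}\Theta$. We have $U_0=\sum_j\psi(\sigma_j)$, where $\psi(\sigma)=\sigma^2/2-\log(1+\sigma^2)$. Note that $\psi''(0)=-1$ and $\psi''(1)=1$.

At a rank-deficient point, raising a zero singular value is a direction of negative curvature. At $\Theta X^*$ with $\Theta=\Theta^T\ne I$, the $(-1)$-eigenspace of $\Theta$ contains a plane. Rotation in that plane is a direction of negative curvature of $-\operatorname{tr}\Theta$. At $X^*$, the function $U_0$ has a nondegenerate minimum in the factor $(X^TX)^{1/2}$, and $-\operatorname{tr}\Theta$ has one in the factor $\Theta$. So the Hessian there is positive definite. ∎

**Proof of Lemma 5.** Since $|\mathcal V|\ge d+1$, condition (S1) implies that any $d+1$ rows of $q$ are independent. By Lemma 1(b), the map $w\mapsto wq$ sends each $O_i$ onto $\mathbb R^{1\times(d+1)}$.

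*Step 1: choice of $\mathcal B$.* Call a nonzero $\varphi\in\mathbb R^{\mathcal V}$ a *mode* if it vanishes on $\mathcal C$ and $D_i\varphi=0$ for every $i$ in its support. Modes exist: take $\varphi=qc$, where $c\neq0$ is orthogonal to the $d$ rows of $q$ indexed by $\mathcal C$.

Choose a mode $\varphi$ whose support $\mathcal B$ is minimal under inclusion. Pick $v\in\mathcal B$ and normalize $\varphi_v=1$. Let $M$ be the matrix obtained by stacking bases of the spaces $D_i$, $i\in\mathcal B$, with entries in $\mathbb F(q)$. Minimality has two consequences.

- (M1) For $\mathcal J\subsetneq\mathcal B$, the restriction of $\sum_{i\in\mathcal J}D_i$ to the columns $\mathcal J$ has dimension $|\mathcal J|$. Otherwise some nonzero vector supported in $\mathcal J$ would be a mode.
- (M2) The vectors in $\ker M$ supported in $\mathcal B$ are the multiples of $\varphi$. Otherwise some combination would be a mode vanishing at $v$.

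By (M2), the columns of $M$ indexed by $\mathcal B$ have rank $|\mathcal B|-1$, and $\varphi$ has entries in $\mathbb F(q)$.

For $i\in\mathcal B$, the functional $w\mapsto w\varphi$ on $O_i$ vanishes on $D_i$. So there is $g_i\in\mathbb R^{d+1}$ with
$$w\varphi=wq\,g_i\qquad\text{for all }w\in O_i.\tag{8}$$
Taking $w=e_i^T$ shows that $g_i\ne0$.

*Step 2: the whole matrix $M$ has rank $|\mathcal B|-1$.* By (S1), each element of $\mathbb F(q)$ is the value at $q$ of a unique rational function over $\mathbb F$. For $x\in\mathbb R^{\mathcal V}$ and $c\in\mathbb R^{d+1}$, let $\delta$ denote differentiation of these functions at $q$ in the direction $xc^T$.

Let $w\in D_i$ be a row of $M$. By (S2), $\delta w\in O_i$. Differentiating $wq=0$ and $w\varphi=0$, and using (8), gives
$$(\delta w)q=-(wx)\,c^T,\qquad w\,\delta\varphi=-(\delta w)\varphi=(c^Tg_i)\,wx.\tag{9}$$

Fix $c$ with $c^Tg_i\ne0$ for all $i\in\mathcal B$. Then (9) reads $\Delta Mx=M\,\delta\varphi$, where $\Delta$ is an invertible diagonal matrix independent of $x$. The vector $\delta\varphi$ is supported in $\mathcal B$. So $\Delta$ maps the column space of $M$ into the span of the columns indexed by $\mathcal B$. Hence $\operatorname{rank}M=|\mathcal B|-1$.

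*Step 3: proof of (i) and (ii).* The space $\mathcal K=\ker M$ has dimension $|\mathcal V'|+1$. By (M2), restriction to the coordinates $\mathcal V'\cup\{v\}$ is injective on $\mathcal K$, and hence bijective. The preimages of the standard basis vectors are $\varphi$ and the columns of a matrix $E$ of the form stated in (ii), with entries in $\mathbb F(q)$. The columns of $q$ lie in $\mathcal K$, so
$$q=Eq'+\varphi\,q_v.\tag{10}$$

Rado's theorem (1942) states that finitely many subspaces have linearly independent representatives if, for each $j$, any $j$ of them span a space of dimension at least $j$. By (M1), it applies for each $\mathcal J\subset\mathcal F$ to the spaces $D_i$, $i\in\mathcal J$, restricted to the columns $\mathcal J$. So each principal minor of $W_{\mathcal F}$ is a nonzero polynomial in the rows $W_i\in D_i$. Choose the rows so that none of these minors vanishes.

If all leading principal minors of a real matrix are nonzero, its rows can be rescaled by real factors so that all its eigenvalues are positive (Fisher and Fuller, 1958; Ballantine, 1970). This rescaling gives (i). The matrix $W$ has $|\mathcal B|-1$ independent rows, all in the row space of $M$. So $\ker W=\mathcal K$, which gives (ii).

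*Step 4: the reduced structure satisfies (S1) and (S2).* Let $\mathbb F'$ be the field generated over $\mathbb F$ by the entries of $E$ and $\varphi$. Each $O'_a$ has a basis over $\mathbb F'$, and it contains $e_a^T$ because $\varphi_a=0$. This is (S2).

Now take $x\in\mathcal K$ and any $c$ in the definition of $\delta$. For each row $w\in D_i$ of $M$, the first identity in (9) gives $\delta w\in D_i$. If $\xi$ is $\varphi$ or a column of $E$, then
$$w\,\delta\xi=-(\delta w)\xi=0,$$
so $\delta\xi\in\mathcal K$. The entries of $\xi$ on $\mathcal V'\cup\{v\}$ are the constants $0$ and $1$, so $\delta\xi$ vanishes there. Hence $\delta\xi=0$, and $\delta$ annihilates $\mathbb F'$.

For $x=Ee_a$ and $c=e_\alpha$, the derivation $\delta$ sends the entry $q'_{a\alpha}$ to $1$ and all other entries of $q'$ to $0$. Suppose that a nonzero polynomial over $\mathbb F'$ vanishes at $q'$, and take one of least degree. Applying these derivations shows that all its partial derivatives vanish at $q'$. One of them is a nonzero polynomial of lower degree, a contradiction. This proves (S1).

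*Step 5: the reduced structure satisfies (S3).* Let $q'^Tf'$ be symmetric, and extend $f'$ by zero rows to a matrix $f$. By (S3) for the original structure, $f=\Omega q$.

For $i\in\mathcal B$, the row $\Omega_i$ lies in $D_i$, because $f_i=0$. Hence $\Omega E$ and $\Omega\varphi$ vanish in the rows $\mathcal B$. On matrices with this property, multiplication by $E^T$ simply extracts the rows $\mathcal V'$. Since $\Omega$ is symmetric and $\varphi$ is supported in $\mathcal B$,
$$E^T\Omega\varphi=(\Omega E)^T\varphi=0.$$
Therefore $\Omega\varphi=0$.

The matrix $\Omega'=E^T\Omega E$ is symmetric, and its row $a$ is $\Omega_aE\in O'_a$. By (10), $\Omega'q'=E^T\Omega q=f'$. This completes the proof of (iii).

*Step 6: proof of (iv).* Write $g_v=(g^T,g_0)^T$ with $g\in\mathbb R^d$. We first show that $g\ne0$.

The space $\{w\in O_v:w\varphi=0\}$ has a basis over $\mathbb F'$. By (8), the map $w\mapsto wq$ sends it onto the hyperplane orthogonal to $g_v$. So some basis vector $w$ has $wq=wEq'\ne0$, and in particular $wE\neq0$. If $g=0$, then $g_0\neq0$, and (8) gives $wE\lambda'=w\lambda=0$. This is a nontrivial linear relation over $\mathbb F'$ among the entries of $q'$, contrary to Step 4.

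Let $b_1,\dots,b_{d-1}$ be row vectors forming an orthonormal basis of $g^\perp$. Choose $w^0,\dots,w^{d-1}\in O_v$ with
$$w^0q=\big(g^T/\|g\|^2,\ 0\big),\qquad w^\alpha q=(b_\alpha,\ 0)\quad(\alpha\ge1).$$
By (8), these vectors satisfy (iv) with $\gamma=\pm1/\|g\|$. ∎
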